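\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm2e}

\newcommand{\kwd}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\ann}{\kwd{ann}}
\newcommand{\cl}{\kwd{cl}}
\newcommand{\Obl}{\mathcal{O}}
\newcommand{\Obls}{\mathcal{F}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Full Compliance of Acyclic Structured Processes with Conditional
Obligations over Literals: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Colombo Tosatto,
Governatori and van Beest: full compliance of an acyclic structured process
model with a set of conditional obligations is decidable in polynomial time,
provided that requirements, triggers and deadlines are literals. As in their
setting, the end of the process counts as a deadline. A violation is witnessed
by at most three tasks, which divide an execution into at most seven time slots,
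and the sets of slots that a block can occupy are computed by one rule for each
type of block. The procedure takes linear time per obligation.
\end{abstract}

\section{Introduction}

A business process model with choices and parallel branches may describe
exponentially many executions. An organisation that must show \emph{full
compliance}, meaning that none of these executions breaks a regulation,
therefore needs a method that does not inspect them one by one.

The general problem is co\textbf{NP}-complete, as shown by Colombo Tosatto et
al.~\cite{hard}, and it remains so for a single unconditional obligation
described by a propositional formula~\cite{expressive}. For a single
unconditional obligation described by a literal it is in
\textbf{P}~\cite{tractable}. Colombo Tosatto, Governatori and van
Beest~\cite{source} extend membership in \textbf{P} to sets of conditional
obligations over literals. Their proof, the only one we know of, follows the
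path from each trigger task to the root of the process tree. It uses six
families of classes and more than thirty aggregation tables, verified case by
case.

In this paper, we prove the same theorem from the definitions. The setting is
that of~\cite{source}: models are acyclic and structured, obligations are of
achievement or maintenance type and consist of literals, and the last task
meets every deadline. The tables are replaced by three rules, and the time
needed for one obligation is linear in the size of the model.

The approach assigns to every executed task a time between $1$ and $7$. Three
times are reserved for the tasks witnessing a violation, and four for the
stretches around them. Whether a task may run at a given time then depends on
that task alone. Hence parallel branches can be scheduled separately and merged
by time.

Several ingredients come from earlier work. From~\cite{source} we keep the plan
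of describing a violation by the order of annotated tasks and searching for it
bottom-up. Certifying a literal by a task that establishes it, followed by an
interval in which no task undoes it, is the \emph{causal link} of partial-order
planning~\cite{snlp}. The closest result outside compliance is by Amarilli and
Paperman~\cite[Theorem~4.3]{topological}, who decide in \textbf{NL} whether a
labelled acyclic graph has a topological sort in a fixed language
$A_0^*a_1A_1^*\cdots a_mA_m^*$. Our slots correspond to the factors of such a
language, while their graphs have no exclusive choices. No result of these
papers is assumed in our proofs.

Section~\ref{sec:problem} defines the problem, and
Section~\ref{sec:failure} describes violations through three witnesses.
Section~\ref{sec:approach} gives the procedure and the main result,
Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} concludes. The proofs
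are in the appendix.

\section{Proving Regulatory Compliance}\label{sec:problem}

We recall the two components of the problem from~\cite{source}, first the
process model and then the regulatory framework. We write $\overline{\ell}$ for
the complement of a literal $\ell$, and $[u,v]$ and $[u,v)$ for closed and
half-open intervals of integers.

\subsection{Acyclic Structured Business Processes}

\begin{definition}[Blocks and Executions]\label{def:block}
Blocks and their executions, which are non-empty sequences of tasks, are defined
inductively. A task $x$ is a block with the single execution $x$. Given blocks
$B$ and $C$, the following are blocks:
\begin{itemize}
\item $\kwd{XOR}(B,C)$, whose executions are those of $B$ and those of $C$;
\item $\kwd{SEQ}(B,C)$, whose executions consist of an execution of $B$ followed
by one of $C$;
\item $\kwd{AND}(B,C)$, whose executions are the interleavings of an execution
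of $B$ with one of $C$.
\end{itemize}
\end{definition}

The operators are associative, so a block with more than two sub-blocks is
written by nesting. A block with $N$ tasks is thus a binary tree with $2N-1$
nodes.\footnote{In~\cite{source} a block is first drawn as a graph and then read
as a tree. One traversal of the graph recovers the tree, because splits and
joins are properly nested.}

\begin{definition}[Processes and Traces]\label{def:trace}
A process is a block $P=\kwd{SEQ}(\kwd{start},B,\kwd{end})$, where the tasks
\kwd{start} and \kwd{end} do not occur in $B$, together with a consistent set of
literals $\ann(x)$ for each task $x$. The trace of an execution $x_1\dots x_n$
of $P$ is the sequence of states $\sigma_1,\dots,\sigma_n$ given by
$\sigma_0=\emptyset$ and
\[
\sigma_k=\bigl(\sigma_{k-1}\setminus\{\overline{\ell}\mid\ell\in\ann(x_k)\}\bigr)
\cup\ann(x_k).
\]
The size $|P|$ is the number of tasks plus the total size of their annotations.
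\end{definition}

\subsection{Regulatory Framework}

\begin{definition}[Conditional Obligation]
A conditional obligation $\Obl^o\langle r,t,d\rangle$ has a type $o$, either
achievement ($a$) or maintenance ($m$), and three literals: a requirement $r$, a
trigger $t$ and a deadline $d$. A regulatory framework $\Obls$ is a finite set
of conditional obligations.
\end{definition}

The three literals may share atoms. Following~\cite{source}, every obligation
expires when the process ends.

\begin{assumption}[Final Deadline]\label{ass:final}
The deadline $d$ of the obligation being checked belongs to $\ann(\kwd{end})$.
\end{assumption}

Obligations are checked separately, so the annotations may be adjusted for each
of them.\footnote{This also covers the convention that the last state is a
deadline whatever it contains. Take a fresh atom $d'$ as the deadline and add it
to $\ann(\kwd{end})$. In every other annotation, add $d'$ next to $d$ and
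$\overline{d'}$ next to $\overline{d}$.} The further assumption of~\cite{source}
that $\overline{r}\in\ann(\kwd{start})$ is not needed here.

\begin{definition}[Compliance]\label{def:compliance}
Let $x_1\dots x_n$ be an execution of $P$. Each position $i$ with
$t\in\ann(x_i)$ opens an in force interval $[i,e(i)]$, where $e(i)$ is the least
$k\ge i$ with $d\in\sigma_k$. The execution complies with
\begin{itemize}
\item $\Obl^a\langle r,t,d\rangle$ if, in each such interval, some state
contains $r$;
\item $\Obl^m\langle r,t,d\rangle$ if, in each such interval, every state
contains $r$.
\end{itemize}
Otherwise it violates the obligation. The process $P$ is fully compliant with
$\Obls$ if no execution of $P$ violates an obligation in $\Obls$.
\end{definition}

These are the notions of~\cite[Definitions~7--9]{source}, phrased through the
first deadline $e(i)$. Indeed, $r$ is reached with no deadline strictly earlier
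exactly when it is reached by the first deadline, and $r$ lasts until some
deadline exactly when it lasts until the first.

\section{Failure Constraints}\label{sec:failure}

In this section, we fix an obligation and express its violation in terms of
tasks instead of states. A task $x$ \emph{sets} $\ell$ if $\ell\in\ann(x)$. It
\emph{clears} $\ell$ if $\overline{\ell}\in\ann(x)$, or if $x=\kwd{start}$ and
$\ell\notin\ann(x)$. No task does both, and \kwd{start} always does one of the
two. By Definition~\ref{def:trace},
\begin{equation}\label{eq:last}
\ell\in\sigma_k\iff\text{the last of $x_1,\dots,x_k$ that sets or clears $\ell$
sets it.}
\end{equation}

\begin{definition}[Interval Constraints]\label{def:interval}
Let $I$ be an interval, possibly empty. The constraint $\kwd{on}(\ell,I)$ makes
two demands of a task executed at time $k$:
\begin{itemize}
\item if $k$ is the least element of $I$, the task must set $\ell$;
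\item if $k\in I$, the task must not clear $\ell$.
\end{itemize}
The constraint $\kwd{off}(\ell,I)$ is obtained by exchanging ``set'' and
``clear''. An execution $x_1\dots x_n$ satisfies a constraint if every $x_k$
meets the demands made at time $k$.
\end{definition}

\begin{lemma}[Persistence]\label{lem:persistence}
Let $x_1\dots x_n$ be an execution of $P$ and let $1\le u\le v\le n$. All of
$\sigma_u,\dots,\sigma_v$ contain $\ell$ if and only if the execution satisfies
$\kwd{on}(\ell,[c,v])$ for some $c\in[1,u]$. None of them contains $\ell$ if and
only if it satisfies $\kwd{off}(\ell,[c,v])$ for some $c\in[1,u]$.
\end{lemma}

A violation needs one witness for each of the three literals of the obligation.

\begin{definition}[Failure Constraints]\label{def:failure}
A witness triple consists of integers $(p,i,q)$, not necessarily distinct, with
$p\le i$. Writing $j=\max(i,q)$, its failure constraints are:
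\[
\begin{array}{l@{\qquad}l@{\quad}l@{\quad}l}
\text{Achievement:} & \kwd{on}(t,[i,i]), & \kwd{off}(r,[p,j]), &
\kwd{on}(d,[q,j]);\\[2pt]
\text{Maintenance:} & \kwd{on}(t,[i,i]), & \kwd{off}(d,[p,j)), &
\kwd{off}(r,[q,j]).
\end{array}
\]
\end{definition}

Intuitively, the obligation is triggered at time $i$ and has failed by time $j$.
For achievement, $r$ stays absent until $d$ holds. For maintenance, $d$ stays
absent strictly before a state in which $r$ is missing.

\begin{theorem}\label{thm:failure}
An execution $x_1\dots x_n$ of $P$ violates the obligation if and only if it
satisfies the failure constraints of some witness triple with entries in
$[1,n]$.
\end{theorem}

Notice that for maintenance the witness $p$ accounts for a deadline that already
holds when the obligation is triggered. An execution annotated
$\{\overline{r}\},\{r,d\},\{t\},\{\overline{r}\},\{d\}$ complies, since its in
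force interval consists of the third state alone. It nevertheless matches the
simplified constraint $\overline{M}\Delta2S$ of~\cite{source}, so our
constraints differ from the ones used there.

\section{Approach: \emph{Schedule Evaluation}}\label{sec:approach}

In this section, we first reduce the number of times to seven, and then compute
which of them the executions of each block can use.

\subsection{Schedules}

The demands made at time $k$ depend only on how $k$ compares with $p$, $i$ and
$q$. All tasks between two consecutive witnesses can therefore share one time.

\begin{definition}[Schedule]\label{def:schedule}
Given a witness triple, a task fits time $k$ if it meets all the demands that
the failure constraints make at time $k$. A schedule of a sequence of tasks
$x_1\dots x_n$ is a sequence of integers $1\le s_1\le\dots\le s_n\le7$ such that
every $x_k$ fits time $s_k$. Its support is the set $\{s_1,\dots,s_n\}$.
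\end{definition}

\begin{theorem}[Seven Times]\label{thm:seven}
An execution of $P$ violates the obligation if and only if, for some witness
triple $(p,i,q)\in\{2,4,6\}^3$, it has a schedule whose support contains $p$,
$i$ and $q$.
\end{theorem}

\subsection{Classifications and Aggregations}

\begin{definition}[Classification]
Given a witness triple, the classification $\cl(B)$ of a block $B$ is the set of
the supports of all schedules of all executions of $B$.
\end{definition}

\begin{theorem}[Aggregation]\label{thm:aggregation}
For a task $x$ we have $\cl(x)=\{\{k\}\mid k\in[1,7],\ x\text{ fits }k\}$, and
for blocks $B$ and $C$,
\begin{align*}
\cl(\kwd{XOR}(B,C))&=\cl(B)\cup\cl(C),\\
\cl(\kwd{SEQ}(B,C))&=\{X\cup Y\mid X\in\cl(B),\ Y\in\cl(C),\ \max X\le\min Y\},\\
\cl(\kwd{AND}(B,C))&=\{X\cup Y\mid X\in\cl(B),\ Y\in\cl(C)\}.
\end{align*}
\end{theorem}

\begin{example}
Consider $\Obl^a\langle r,t,d\rangle$, with distinct atoms $r,t,d$, and the
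process
\[
P=\kwd{SEQ}\bigl(\kwd{start},\
\kwd{AND}(\kwd{SEQ}(y_1,\kwd{XOR}(y_2,y_3)),\,y_4),\ \kwd{end}\bigr).
\]
Annotate \kwd{start} with $\emptyset$, $y_1$ with $\{t\}$, both $y_2$ and
\kwd{end} with $\{d\}$, and both $y_3$ and $y_4$ with $\{r\}$. For the triple
$(2,4,6)$, the tasks $\kwd{start},y_1,y_2,y_4,\kwd{end}$ fit the times
$2,4,6,7,7$ respectively. The rules produce, among others, the support $\{6\}$
at the \kwd{XOR} block, $\{4,6\}$ at its parent, $\{4,6,7\}$ at the \kwd{AND}
block and $\{2,4,6,7\}$ at the root. The last one contains $2$, $4$ and $6$, and
indeed the execution $\kwd{start}\,y_1\,y_2\,y_4\,\kwd{end}$ achieves $r$ too
late.
\end{example}

\subsection{Evaluation Procedure and Computational Complexity}

Algorithm~\ref{alg:main} applies the rules once for each obligation and each
witness triple in $\{2,4,6\}^3$.

\begin{algorithm}[ht]
\KwIn{a process $P$ and a regulatory framework $\Obls$}
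\ForEach{obligation in $\Obls$ and $(p,i,q)\in\{2,4,6\}^3$ with $p\le i$}{
  compute $\cl(P)$ from the leaves upwards by Theorem~\ref{thm:aggregation}\;
  \If{some $X\in\cl(P)$ contains $p$, $i$ and $q$}{
    \Return{not fully compliant}\;
  }
}
\Return{fully compliant}\;
\caption{Schedule Evaluation}\label{alg:main}
\end{algorithm}

\begin{theorem}[Full Compliance]\label{thm:main}
Let $P$ be an acyclic structured process, and let $\Obls$ be a non-empty set of
conditional achievement and maintenance obligations over literals, subject to
Assumption~\ref{ass:final}. Algorithm~\ref{alg:main} decides whether $P$ is
fully compliant with $\Obls$ in $O(|P|\cdot|\Obls|)$ steps, counting a
comparison of literals as one step. In particular, the problem is in \textbf{P}.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have reproved that full compliance of acyclic structured processes with
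conditional obligations over literals is in \textbf{P}. The restriction to
literals enters through Lemma~\ref{lem:persistence}, where it lets a single task
account for each element of an obligation. Once the order of the three witnesses
is fixed, what remains is a condition on each task separately, together with the
requirement that the witnesses occur. The same three rules then serve both types
of obligation and all trigger tasks at once.

\appendix

\section{Failure Constraints}

\begin{proof}[Lemma~\ref{lem:persistence}]
If $\kwd{on}(\ell,[c,v])$ is satisfied, then by~\eqref{eq:last} all of
$\sigma_c,\dots,\sigma_v$ contain $\ell$. Conversely, suppose that
$\sigma_u,\dots,\sigma_v$ contain $\ell$, and let $c\le u$ be the last position
up to $u$ whose task sets or clears $\ell$. By~\eqref{eq:last}, $x_c$ sets
$\ell$ and all of $\sigma_c,\dots,\sigma_v$ contain $\ell$, so none of
$x_c,\dots,x_v$ clears it. The argument for \kwd{off} is the same, exchanging
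setting with clearing and presence with absence. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:failure}]
We first restate violation with an additional position $h$.
\begin{enumerate}
\item The execution violates the obligation if and only if there are positions
$i\le h$ such that $x_i$ sets $t$ and:
\begin{description}
\item[Achievement] $r\notin\sigma_k$ for all $k\in[i,h]$, and $d\in\sigma_h$;
\item[Maintenance] $d\notin\sigma_k$ for all $k\in[i,h)$, and $r\notin\sigma_h$.
\end{description}
For achievement, a violated interval gives $h=e(i)$, and conversely
$d\in\sigma_h$ implies $e(i)\le h$. For maintenance, the first clause says
exactly that $h\le e(i)$.

\item Apply Lemma~\ref{lem:persistence} to each of the two clauses. The
conditions in 1.\ hold for $i$ and $h$ if and only if, for some $p\in[1,i]$ and
$q\in[1,h]$, the execution satisfies the constraints of
Definition~\ref{def:failure} with $h$ in place of $j$. The lemma does not cover
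the first maintenance clause when $h=i$, but then this clause is vacuous, and so
is $\kwd{off}(d,[p,h))$ for $p=i$.
\end{enumerate}
\textbf{Soundness}: if the failure constraints of $(p,i,q)$ are satisfied, take
$h=j$ in 2.

\smallskip\noindent
\textbf{Completeness}: given a violation, take $p,i,q,h$ from 1.\ and 2. Then
$j=\max(i,q)\le h$, and lowering the right end of the intervals from $h$ to $j$
only removes demands. \qed
\end{proof}

\section{Schedule Evaluation}

\begin{proof}[Theorem~\ref{thm:seven}]
Let $x_1\dots x_n$ be the execution.

\smallskip\noindent
\textbf{Soundness}: let $s_1,\dots,s_n$ be a schedule for $(p,i,q)$ whose
support contains $p$, $i$ and $q$.
\begin{enumerate}
\item For $w\in\{p,i,q\}$, let $w'$ be the first position with $s_{w'}=w$. The
map $w\mapsto w'$ is increasing, so $(p',i',q')$ is a witness triple and
$j'=\max(i',q')$.
\item Since the schedule is non-decreasing, $k<w'$ implies $s_k<w$, $k=w'$
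implies $s_k=w$, and $k\ge w'$ implies $s_k\ge w$.
\item From 2., if $k$ lies in $[i',i']$, $[p',j']$, $[p',j')$ or $[q',j']$, then
$s_k$ lies in the corresponding unprimed interval. If $k$ is the least element
of the former, then $s_k$ is the least element of the latter.
\item From 3., every demand of $(p',i',q')$ at time $k$ is a demand of $(p,i,q)$
at time $s_k$, and so $x_k$ meets it. Theorem~\ref{thm:failure} gives a
violation.
\end{enumerate}
\textbf{Completeness}: given a violation, take $(p,i,q)$ from
Theorem~\ref{thm:failure} and let $W=\{p,i,q\}$.
\begin{enumerate}
\item Put $s_k=1+|\{w\in W\mid w<k\}|+|\{w\in W\mid w\le k\}|$. This sequence is
non-decreasing, lies in $[1,7]$, and gives the $m$-th smallest element of $W$
the time $2m$.
\item For $w\in W$, the time $s_k$ is less than, equal to or greater than $s_w$
exactly when $k$ is less than, equal to or greater than $w$.
\item From 2., $(s_p,s_i,s_q)\in\{2,4,6\}^3$ is a witness triple, and it makes
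the same demands at time $s_k$ as $(p,i,q)$ makes at time $k$. Hence
$s_1,\dots,s_n$ is a schedule for it, with $s_p$, $s_i$ and $s_q$ in its
support. \qed
\end{enumerate}
\end{proof}

\begin{proof}[Theorem~\ref{thm:aggregation}]
The rules for tasks and for \kwd{XOR} restate the definitions.
\begin{description}
\item[\kwd{SEQ}] A schedule of a concatenation is precisely a schedule of the
first part followed by a schedule of the second, such that the last time of the
former is at most the first time of the latter. For supports $X$ and $Y$ this
says $\max X\le\min Y$, and the combined support is $X\cup Y$.

\item[\kwd{AND}] A schedule of an interleaving restricts to schedules of the two
interleaved executions, and its support is the union of theirs. Conversely, take
scheduled executions of $B$ and $C$ with supports $X$ and $Y$. Merge them as in
merge sort, always taking next, of the two first remaining tasks, one with least
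time. This keeps the order within each execution, so the result is an
interleaving. Its times are non-decreasing and every task still fits its time,
so they form a schedule with support $X\cup Y$. \qed
\end{description}
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
By Theorem~\ref{thm:seven}, some execution of $P$ violates a given obligation if
and only if, for one of the $18$ witness triples in $\{2,4,6\}^3$, a member of
$\cl(P)$ contains $p$, $i$ and $q$. By Theorem~\ref{thm:aggregation}, this is
the condition that the algorithm tests for each obligation.

For one obligation, a scan of the annotations determines which of $r$, $t$ and
$d$ each task sets or clears. A classification consists of at most $2^7$ subsets
of $[1,7]$, so each rule takes constant time. Each of the $18$ passes over the
tree therefore takes $O(|P|)$ steps, for a total of $O(|P|\cdot|\Obls|)$. \qed
\end{proof}

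\end{document}
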